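# Minimax Risk Bounds and Linear Learning Algorithms for Box-Constrained Regression with Arbitrary Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample-compression bound for structured output regression restricts the coefficients of the predictor to a box. We show that, for every dictionary of simple predictors, one weighted quadratic constraint can replace this box. The resulting linear estimator comes from a semidefinite program, and under Gaussian noise its worst-case quadratic error is at most 11 times that of the best possible estimator. Earlier constant-factor guarantees required an orthogonal dictionary. The proof extends Shannon's bound for the peak-limited Gaussian channel, with its sharp constant $2/(\pi e)$, to every channel matrix. We also characterize the symmetric convex constraints under which linear estimators are optimal up to a constant for all dictionaries. Least squares with the full set of box constraints can be polynomially suboptimal.

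## 1. Introduction

In the regression approach to structured output prediction (Cortes et al., 2007), each output is mapped to a feature vector, and the learner estimates this vector from the input. The hard problem of decoding a vector into a structure is thereby kept out of training. Giguère et al. (2013) proved two PAC-Bayes bounds for this approach. The second concerns linear combinations of $m^2$ simple predictors, and its quasi-uniform posterior confines each coefficient to an interval. For computational reasons, they replaced these $m^2$ constraints by one $\ell_2$ constraint. They closed by asking whether the full set would give a better predictor. The same box constraint appears in the theory of random features (Rahimi & Recht, 2008).

Behind this question lies a classical one: when does a linear estimator, such as ridge regression, lose nothing against arbitrary learning algorithms? Pinsker (1980) treated ellipsoids. Donoho et al. (1990) showed that linear estimators are within a factor 1.25 of minimax over boxes and quadratically convex sets, but their argument needs orthogonal simple predictors. Kernel dictionaries are far from orthogonal and are usually highly redundant.

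In this paper, we remove the orthogonality assumption. For every dictionary and every noise level, the value $B$ of an explicit semidefinite program satisfies
$$R^*\;\le\;R^{\rm lin}\;\le\;B\;\le\;11\,R^*,$$
where $R^*$ is the minimax risk over the box and $R^{\rm lin}$ is the minimax risk of linear estimators (Theorem 6). Versions of this result hold for discrete outputs and for random inputs. The main step is a sharp information inequality (Theorem 5). We then show that a symmetric convex constraint admits such a guarantee for all dictionaries if and only if its linear images have bounded outer volume ratio (Theorem 9). Finally, we exhibit a dictionary on which both estimators considered in the closing question of Giguère et al. (2013) are polynomially worse than the linear one (Theorem 10).

The closest work is that of Juditsky & Nemirovski (2018), from whom we take the semidefinite program. They treat more general sets and losses, and prove optimality up to a logarithmic factor that grows with the number of constraints. Javanmard & Zhang (2012) lose a factor logarithmic in the number of facets of a polytope. Neykov (2023) expresses the minimax rate of any bounded convex set through its local entropy, and Neykov (2025; 2026) gives efficient near-optimal procedures for certain type-2 bodies and symmetric norm balls. In contrast, our factor for the box is an absolute constant, attained by a linear estimator, with no condition on the dictionary.

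## 2. From Structured Output Prediction to Estimation over a Box

The learner receives $S=\{(x_1,y_1),\dots,(x_m,y_m)\}$. Outputs are represented by a feature map $Y:\mathcal Y\to\mathcal H_{\mathcal Y}$ with $\mathbf E\|Y(y)\|^2<\infty$. A function $f:\mathcal X\to\mathcal H_{\mathcal Y}$ predicts the output whose feature vector is nearest to $f(x)$. Its quadratic risk is $\mathcal R(f)\stackrel{\text{def}}{=}\mathbf E\|Y(y)-f(x)\|^2$. We assume that the prediction loss satisfies $L(y,y')\le\frac12\|Y(y)-Y(y')\|^2$. By Lemma 1 of Giguère et al. (2013), the prediction risk of $f$ is then at most $2\mathcal R(f)$.

We consider two sampling models. With *random inputs*, the examples are i.i.d. and $\mu$ is the law of $x$. With *fixed inputs*, the outputs are drawn independently given $x_1,\dots,x_m$, and $\mu$ is uniform on these points. In both models, risks refer to a fresh example with $x\sim\mu$. Let $\eta(x)\stackrel{\text{def}}{=}\mathbf E[Y(y)\mid x]$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu;\mathcal H_{\mathcal Y})$. Then
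$$\mathcal R(f)=\mathcal R(\eta)+\|f-\eta\|_\mu^2 .$$

A *dictionary* is a list $h_1,\dots,h_N\in L^2(\mu;\mathcal H_{\mathcal Y})$, and we study the predictors
$$f_\theta\stackrel{\text{def}}{=}\sum_{j=1}^N\theta_jh_j,\qquad\theta\in[-1,1]^N .$$
Quasi-uniform posteriors give this class, with dictionary elements proportional to $Y(y_i')K_{\mathcal X}(x_j',\cdot)$, where $K_{\mathcal X}$ is the input kernel. For minimax risks to be defined, the dictionary must be fixed before the sample is drawn. The examples $(x_i',y_i')$ may, for instance, come from a separate part of the data.

Let $\varphi_1,\dots,\varphi_n$ be an orthonormal basis of the span of the dictionary, and identify this span with $\mathbb R^n$. Then $f_\theta=\Phi\theta$ for an $n\times N$ matrix $\Phi$. Computing $\Phi$ requires the Gram matrix of the dictionary under $\mu$. This involves no labels, and we assume it is known. Define $z\in\mathbb R^n$ by
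$$z_k\stackrel{\text{def}}{=}\frac1m\sum_{i=1}^m\langle\varphi_k(x_i)|Y(y_i)\rangle .$$

Let $\tau$ be such that $\mathbf E[\langle a|Y(y)\rangle^2\mid x]\le\tau^2\|a\|^2$ for all $a$ and $x$. With fixed inputs, it suffices to bound the conditional variance in this way. Either condition holds when $\|Y(y)\|\le\tau$.

**Lemma 1.** *The mean of $z$ is the orthogonal projection of $\eta$ onto the span of the dictionary. Its covariance is at most $\sigma^2I$, where $\sigma^2=\tau^2/m$.*

*Proof.* The mean of $z_k$ is the inner product of $\varphi_k$ with $\eta$. For a unit vector $u$, put $\varphi=\sum_ku_k\varphi_k$. Then $u^\intercal z$ is the average of the independent variables $\langle\varphi(x_i)|Y(y_i)\rangle$. Their variances sum to at most $m\tau^2\|\varphi\|_\mu^2=m\tau^2$. □

This leads to the following benchmark. Let $\mathcal K\subset\mathbb R^n$ be compact and let $\xi$ be a standard Gaussian vector. The minimax risk is
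$$R^*(\mathcal K,\sigma)\stackrel{\text{def}}{=}\inf_{\hat f}\,\sup_{f\in\mathcal K}\,\mathbf E\|\hat f(f+\sigma\xi)-f\|^2,$$
and $R^{\rm lin}(\mathcal K,\sigma)$ is the same infimum over linear maps $\hat f$. We omit $\sigma$ when it equals 1. For $\mathcal K=\Phi[-1,1]^N$, this is exactly the learning problem with fixed inputs and isotropic Gaussian noise, in which $z$ is a sufficient statistic. Every such set $\mathcal K$ already arises with scalar outputs and a linear input kernel.

## 3. Learning with One Weighted Constraint

For any nonnegative diagonal matrix $\Lambda$, the $N$ constraints $\theta_j^2\le1$ imply the single constraint
$$\theta^\intercal\Lambda\theta\le\operatorname{tr}\Lambda.\tag{1}$$
This section uses nothing about the box beyond (1). Its arguments are standard (Pinsker, 1980; Juditsky & Nemirovski, 2018). For a matrix, $\|\cdot\|$ denotes the Frobenius norm.

### 3.1. The Risk Bound

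Call a pair $(\Lambda,H)$ *feasible* if $\Lambda$ is diagonal, $H$ is symmetric, and
$$0\preceq H\preceq I,\qquad\Phi^\intercal(I-H)^2\Phi\preceq\Lambda.\tag{2}$$

**Theorem 2.** *Let $(\Lambda,H)$ be feasible and let $b=\operatorname{tr}\Lambda+\sigma^2\|H\|^2$. For every $\theta$ satisfying (1), the predictor $\hat f=Hz$ satisfies*
$$\mathbf E\|\hat f-\eta\|_\mu^2\le\big(\|f_\theta-\eta\|_\mu+\sqrt b\big)^2 .$$
*Its expected prediction risk is at most $2\big(\sqrt{\mathcal R(f_\theta)}+\sqrt b\big)^2$.*

*Proof.* Extend $H$ by zero on the orthogonal complement of the dictionary. By Lemma 1,
$$\mathbf E\|\hat f-\eta\|_\mu^2\le\|(I-H)\eta\|_\mu^2+\sigma^2\|H\|^2 .$$
Since $I-H$ is a contraction, (1) and (2) give $\|(I-H)\eta\|_\mu\le\|f_\theta-\eta\|_\mu+\sqrt{\operatorname{tr}\Lambda}$. This proves the first claim. For the second, add $\mathcal R(\eta)$ to both sides and use $\|f_\theta-\eta\|_\mu^2\le\mathcal R(f_\theta)$. □

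### 3.2. The Risk Bound Minimizer

The best bound of this form is
$$B(\Phi,\sigma)\stackrel{\text{def}}{=}\min\big\{\operatorname{tr}\Lambda+\sigma^2\|H\|^2:(\Lambda,H)\text{ feasible}\big\}.\tag{3}$$
This is a semidefinite program, because the last condition in (2) is equivalent to
$$\begin{pmatrix}\Lambda&\Phi^\intercal(I-H)\\(I-H)\Phi&I\end{pmatrix}\succeq0 .$$
No pre-image is needed to solve it. The estimator is a generalized ridge regression, since $Hz$ minimizes $\|z-f\|^2+f^\intercal(H^+-I)f$ over the range of $H$, where $H^+$ is the pseudo-inverse.

For a given $\Lambda\succ0$, the best $H$ is Pinsker's spectral filter. Let $u_i$ and $c_i$ be the eigenvectors and eigenvalues of the reweighted kernel matrix $\Phi\Lambda^{-1}\Phi^\intercal$. Condition (2) forces $\|(I-H)u_i\|\le c_i^{-1/2}$, and hence $\|Hu_i\|\ge(1-c_i^{-1/2})_+$. The feasible matrix $H=\sum_i(1-c_i^{-1/2})_+u_iu_i^\intercal$ attains all these lower bounds.

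## 4. Lower Bounds with Gaussian Copulas

To show that no algorithm does much better than (3), we need a hard prior on the box. Independent coordinates do not suffice, because nearly parallel columns of $\Phi$ then cancel. Shrinking a correlated Gaussian until it fits in the box costs a factor $\ln N$. We instead map each coordinate of a suitable Gaussian vector to a uniform variable, and show that little information is lost.

We first collect two lemmas. Let $\mathcal S$ be a compact convex set of positive semidefinite $n\times n$ matrices. For $t>0$, let $\Sigma_t$ attain
$$G(t)\stackrel{\text{def}}{=}\max_{\Sigma\in\mathcal S}\tfrac12\ln\det(I+t\Sigma).$$
The maximizer is unique by strict concavity. Put
$$M_t=I+t\Sigma_t,\qquad\rho_t=\operatorname{tr}(I-M_t^{-1}),\qquad H_t=I-M_t^{-1/2}.$$
Unless stated otherwise, we take
$$\mathcal S=\{\Phi C\Phi^\intercal:\ C\succeq0,\ C_{jj}=1\text{ for all }j\},\tag{4}$$
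and we write $\Sigma_t=\Phi C_t\Phi^\intercal$. Part (a) below is the optimality condition familiar from experimental design (Kiefer & Wolfowitz, 1960).

**Lemma 3.** *For any $\mathcal S$ and all $t,u>0$:*

*(a) $\operatorname{tr}(M_t^{-1}\Sigma)\le\rho_t/t$ for all $\Sigma\in\mathcal S$, with equality at $\Sigma_t$.*

*(b) $\|H_t\|^2\le\rho_t$.*

*(c) $G(u)\ge\frac12\ln\det(I+u\Sigma_t)\ge G(t)+\frac{\rho_t}2\ln\frac ut$.*

*(d) If $\mathcal S$ is given by (4), there is a diagonal $\Lambda_t\succeq\Phi^\intercal M_t^{-1}\Phi$ such that $\operatorname{tr}\Lambda_t=\rho_t/t$ and $\Lambda_tC_t=\Phi^\intercal M_t^{-1}\Phi C_t$. Moreover, $B(\Phi,1)\le(1+1/t)\rho_t$.*

*Proof.* The derivative of the objective at $\Sigma_t$ in the direction $\Sigma-\Sigma_t$ is nonpositive, and $\operatorname{tr}(M_t^{-1}\Sigma_t)=\rho_t/t$. This gives (a). Part (b) follows from $(1-x)^2\le1-x^2$ on $[0,1]$.

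Let $p_i\in[0,1)$ be the eigenvalues of $I-M_t^{-1}$. The weighted arithmetic-geometric mean inequality gives (c):
$$\frac{\det(I+u\Sigma_t)}{\det M_t}=\prod_i\Big(1-p_i+p_i\frac ut\Big)\ge\Big(\frac ut\Big)^{\rho_t}.$$

For (d), put $A=\Phi^\intercal M_t^{-1}\Phi$. By (a), $C_t$ maximizes $\operatorname{tr}(AC)$ over the matrices $C$ in (4), with value $\rho_t/t$. This program is strictly feasible at $C=I$. Duality therefore gives a diagonal $\Lambda_t\succeq A$ of trace $\rho_t/t$. The positive semidefinite matrices $\Lambda_t-A$ and $C_t$ have zero inner product, so their product vanishes. Finally, $(\Lambda_t,H_t)$ is feasible, and (b) bounds its value. □

Write $\mathcal I$ for mutual information and $\operatorname{Ent}$ for differential entropy (Cover & Thomas, 2006). For a bounded random vector $f$, let $z^{(s)}=\sqrt s\,f+\xi$, with fresh noise for each such observation, and let $J(s)\stackrel{\text{def}}{=}\mathcal I(f;z^{(s)})$.

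We will use the following standard fact. If $V$ has law $P_f$ given $(f,U)$, then for any reference law $P'_U$ depending only on $U$,
$$\mathcal I(f;V\mid U)\le\mathbf E\,\mathrm{KL}(P_f,P'_U).\tag{5}$$
In particular, for any function $\hat f$,
$$\mathcal I(f;z^{(s)}\mid U)\le\frac s2\,\mathbf E\|f-\hat f(U)\|^2.\tag{6}$$

**Lemma 4.** *If $f$ takes values in $\mathcal K$, then $J(t)\le\frac12\ln\det(I+t\,\mathbf Eff^\intercal)$ for all $t>0$. For all $s>1$,*
$$J(s)-J(1)\le\frac{s-1}2\,R^*(\mathcal K).$$

*Proof.* The first claim holds because Gaussians maximize entropy for given second moments. For the second, observing $z^{(1)}$ and $z^{(s-1)}$ is equivalent to observing $z^{(s)}$, since a weighted sum of the two is sufficient. The chain rule gives $J(s)-J(1)=\mathcal I(f;z^{(s-1)}\mid z^{(1)})$. Apply (6) and minimize over $\hat f$. □

The second claim also follows from the identity of Guo et al. (2005).

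### 4.1. The Information Inequality

Let $\gamma\stackrel{\text{def}}{=}2/(\pi e)=0.23419\ldots$ For $\theta$ in the box, adding a nonnegative diagonal matrix to $\theta\theta^\intercal$ gives a matrix with unit diagonal. Thus, by Lemma 4, every prior on the box has $J(s)\le G(s)$. The next theorem is a converse.

**Theorem 5.** *For every matrix $\Phi$ and every $s>0$, there is a random vector $\theta$, each of whose coordinates is uniform on $[-1,1]$, such that $f=\Phi\theta$ satisfies*
$$J(s)\ge G(\gamma s).$$

*Proof.* Replacing $\Phi$ by $\sqrt s\,\Phi$, we may assume that $s=1$. Zero columns play no role, so we discard them. Write $C$, $M$ and $\Lambda$ for the matrices of Lemma 3 at $t=\gamma$. We have $\Lambda_{jj}\ge(\Phi^\intercal M^{-1}\Phi)_{jj}>0$. The matrix
$$P\stackrel{\text{def}}{=}M^{-1}\Phi C\Phi^\intercal=(I-M^{-1})/\gamma$$
is symmetric and positive semidefinite, and Lemma 3(d) gives
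$$C\Phi^\intercal=\Lambda^{-1}\Phi^\intercal P.\tag{7}$$

Let $g\sim\mathcal N(0,C)$ be independent of $\xi$, and set
$$\theta_j=\psi(g_j),\qquad\psi(x)=\sqrt{2/\pi}\int_0^xe^{-r^2/2}\,dr .$$
Each $g_j$ is standard normal. Hence each $\theta_j$ is uniform on $[-1,1]$, and
$$\mathbf E\ln\psi'(g_j)=\tfrac12\ln\tfrac2\pi-\tfrac12=\ln\sqrt\gamma.\tag{8}$$

Consider $v=M^{-1}(\sqrt\gamma\,\Phi g+\xi)$, which has law $\mathcal N(0,M^{-1})$. Gaussian conditioning gives
$$g=\sqrt\gamma\,C\Phi^\intercal v+g',\qquad\xi=v+\xi',$$
where $(g',\xi')$ is independent of $v$. Fix $(g',\xi')$. By (7), the observation $\Phi\theta+\xi$ equals
$$F(v)=v+\xi'+\Phi\,\psi\big(g'+\sqrt\gamma\,\Lambda^{-1}\Phi^\intercal Pv\big),$$
where $\psi$ acts on each coordinate.

We first check that $F$ is injective. Suppose that $F(v_1)=F(v_2)$. Let $\delta=v_1-v_2$, and let $\Delta g=\sqrt\gamma\,\Lambda^{-1}\Phi^\intercal P\delta$ and $\Delta\theta$ be the corresponding differences in $g$ and $\theta$. Then $\delta+\Phi\Delta\theta=0$. Taking the inner product with $P\delta$ gives
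$$\delta^\intercal P\delta+\gamma^{-1/2}\sum_j\Lambda_{jj}\,\Delta g_j\,\Delta\theta_j=0 .$$
Every term is nonnegative because $\psi$ is increasing, so $P\delta=0$. It follows in turn that $\Delta g=0$, $\Delta\theta=0$ and $\delta=0$.

We next bound the Jacobian. Put $D=\operatorname{diag}(\psi'(g_j))$ and $A=\sqrt\gamma\,\Lambda^{-1}\Phi^\intercal P\Phi$. Expanding in principal minors,
$$\det F'(v)=\det(I_N+DA)=\sum_{U\subseteq\{1,\dots,N\}}\det(A_{U,U})\prod_{j\in U}D_{jj}.$$
These minors are nonnegative, because $A$ is a positive diagonal matrix times a positive semidefinite one. The determinant is therefore at least 1, and its logarithm is a convex function of $(\ln D_{jj})_j$. Average over $v$ and $(g',\xi')$. Jensen's inequality, (8) and (7) give
$$\mathbf E\ln\det F'(v)\ge\ln\det(I_N+\sqrt\gamma A)=\ln\det(I_N+\gamma C\Phi^\intercal\Phi)=\ln\det M .$$

Since conditioning reduces entropy, the change-of-variables formula yields
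$$\begin{aligned}\operatorname{Ent}(\Phi\theta+\xi)&\ge\operatorname{Ent}(F(v)\mid g',\xi')\\&=\operatorname{Ent}(v)+\mathbf E\ln\det F'(v)\\&\ge\operatorname{Ent}(\xi)-\tfrac12\ln\det M+\ln\det M .\end{aligned}$$
Hence $J(1)=\operatorname{Ent}(\Phi\theta+\xi)-\operatorname{Ent}(\xi)\ge\frac12\ln\det M=G(\gamma)$. □

For $n=N=1$, Theorem 5 is Shannon's (1948) bound for the peak-limited channel. That bound is tight up to $o(1)$ as $s\to\infty$, so $\gamma$ cannot be increased. In the language of multi-antenna channels (see Dytso et al., 2019, for earlier bounds), limiting the peak rather than the average power of each antenna costs at most a factor $\pi e/2$ in power, whatever the channel matrix.

The conditioning and transport steps follow Rioul's (2017) proof of the entropy power inequality. The determinant inequality is the one used by Ball (1991) for volumes of zonotopes and by Barthe (1998). For independent coordinates, the comparison with a Gaussian is due to Zamir & Feder (1993). The new point is that the optimality condition (7) makes this argument work for correlated coordinates at every noise level.

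### 4.2. The Lower Bound

**Theorem 6.** *Let $\Phi$ be any matrix, let $\sigma>0$, and let $\mathcal K=\Phi[-1,1]^N$.*

*(a) We have $R^*(\mathcal K,\sigma)\le R^{\rm lin}(\mathcal K,\sigma)\le B(\Phi,\sigma)\le11\,R^*(\mathcal K,\sigma)$.*

*(b) Let $(P_f)_{f\in\mathcal K}$ be any family of distributions with $\mathrm{KL}(P_f,P_{f'})\le\|f-f'\|^2/(2\sigma^2)$. Then every estimator $\hat f$ satisfies*
$$\sup_{f\in\mathcal K}\ \mathop{\mathbf E}_{S\sim P_f}\|\hat f(S)-f\|^2\ge\frac{B(\Phi,\sigma)}{39}.$$

*Proof.* By rescaling, we may take $\sigma=1$. The calculation of Theorem 2 gives $R^{\rm lin}\le B$. The priors of Theorem 5 have $\mathbf E\theta_j^2=1/3$, so by Lemma 4 they satisfy
$$J(t)\le G(t/3)\quad\text{for all }t>0.\tag{9}$$

For (a), take the prior of Theorem 5 with $s=3$. Lemma 4, (9) and Lemma 3(c) give
$$R^*(\mathcal K)\ge J(3)-J(1)\ge G(3\gamma)-G(\tfrac13)\ge\frac{\ln(9\gamma)}2\,\rho_{1/3}\ge0.372\,\rho_{1/3}.\tag{10}$$
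By Lemma 3(d), $B\le4\rho_{1/3}$. Since $4/0.372<11$, part (a) follows.

For (b), take the prior with $s=19$. Given $f$, draw $z^{(3)}$, $z^{(16)}$ and $S\sim P_f$ independently. The posterior mean $\tilde f=\mathbf E[f\mid z^{(3)}]$ lies in $\mathcal K$. Comparing it with the estimator $H_1z^{(3)}/\sqrt3$, we obtain from Lemma 3(b,d)
$$\mathbf E\|f-\tilde f\|^2\le\mathbf E\,\theta^\intercal\Lambda_1\theta+\tfrac13\|H_1\|^2\le\tfrac23\rho_1 .$$
Now use the chain rule, followed by (9), by (5) with reference law $P_{\tilde f}$, and by (6):
$$\begin{aligned}G(19\gamma)\le J(19)&\le J(3)+\mathcal I(f;S\mid z^{(3)})+\mathcal I(f;z^{(16)}\mid z^{(3)},S)\\&\le G(1)+\tfrac13\rho_1+8\,\mathbf E\|f-\hat f(S)\|^2 .\end{aligned}$$
By Lemma 3(c),
$$\mathbf E\|f-\hat f(S)\|^2\ge\frac{\rho_1}8\Big(\frac{\ln(19\gamma)}2-\frac13\Big)\ge0.0516\,\rho_1 .$$
Since $B\le2\rho_1$ and $2/0.0516<39$, part (b) follows. □

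Part (b) applies to both sampling models of Section 2. Suppose that outputs follow laws $p_\theta(\cdot\mid x)$ with mean feature vector $f_\theta(x)$, and that for some $0<\nu\le\tau$,
$$\mathrm{KL}\big(p_\theta(\cdot\mid x),p_{\theta'}(\cdot\mid x)\big)\le\frac{\|f_\theta(x)-f_{\theta'}(x)\|^2}{2\nu^2}.$$
The law of $S$ then satisfies (b) with $\sigma^2=\nu^2/m$. Projecting a predictor onto the span of the dictionary can only reduce its error, and $B(\Phi,\tau/\sqrt m)\le(\tau/\nu)^2B(\Phi,\nu/\sqrt m)$. Hence the worst-case excess quadratic risk of the minimizer of (3) is within a factor $39\tau^2/\nu^2$ of that of every learning algorithm.

For example, take $\mathcal Y=\{-1,1\}^d$ with the Hamming feature map $Y(y)=y$, and conditionally independent bits with means in $[-\frac12,\frac12]$. As a function of the first mean $a$, the divergence between two bits has second derivative $1/(1-a^2)\le4/3$, so $\nu^2=3/4$. With fixed inputs we have $\tau=1$, and the factor is 52 for every $d$. With random inputs we may take $\tau^2=1+\sup_{\theta,x}\|f_\theta(x)\|^2$.

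The result extends to the quadratically convex sets of Donoho et al. (1990), which include all weighted $\ell_p$ balls with $p\ge2$.

**Corollary 7.** *Let $\mathcal T\subset[0,\infty)^N$ be compact and convex. Let $\Theta$ be the set of $\theta$ for which some $r\in\mathcal T$ has $\theta_j^2\le r_j$ for all $j$. Then $R^{\rm lin}(\Phi\Theta,\sigma)\le11\,R^*(\Phi\Theta,\sigma)$ for all $\Phi$ and $\sigma$.*

*Proof.* Take $\sigma=1$ and $\mathcal S=\{\Phi C\Phi^\intercal:C\succeq0,\ \operatorname{diag}C\in\mathcal T\}$. For $f\in\Phi\Theta$, the matrix $ff^\intercal$ is dominated by a member of $\mathcal S$. By Lemma 3(a,b), the estimator $H_{1/3}$ therefore has risk at most $4\rho_{1/3}$ on $\Phi\Theta$.

Let $r$ be the diagonal of a matrix $C$ that gives $\Sigma_{1/3}$, and put $\Phi'=\Phi\operatorname{diag}(\sqrt{r_j})$. The set (4) for $\Phi'$ lies in $\mathcal S$ and contains $\Sigma_{1/3}$, so it has the same maximizer. Since $\Phi'[-1,1]^N\subseteq\Phi\Theta$, inequality (10) gives $R^*(\Phi\Theta)\ge0.372\,\rho_{1/3}$. □

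Theorem 5 also shows that Gaussian priors suffice for the usual PAC-Bayes trade-off over $\mathcal K=\Phi[-1,1]^N$. For a prior $P$ on $\mathbb R^n$, define
$$\mathrm{PB}_s(P)\stackrel{\text{def}}{=}\sup_{f\in\mathcal K}\,\inf_Q\Big\{\frac s2\mathop{\mathbf E}_{f'\sim Q}\|f'-f\|^2+\mathrm{KL}(Q,P)\Big\}.$$

**Corollary 8.** *For every $s>0$ and every prior $P$, we have $\mathrm{PB}_s(\mathcal N(0,\Sigma_s))\le12\,\mathrm{PB}_s(P)$.*

*Proof.* The infimum is attained by the Gibbs posterior $Q_f$ and equals $-\ln\mathbf E_{f'\sim P}\,e^{-s\|f'-f\|^2/2}$. For the Gaussian prior, this is $G(s)+\frac s2f^\intercal M_s^{-1}f$. By Lemma 3, it is at most $G(s)+\rho_s/2\le G(es)$.

Now let $P$ be arbitrary. Draw $f$ from the prior of Theorem 5 at level $u=es/\gamma$, and then draw $f'\sim Q_f$. By the chain rule, (6) and (5),
$$G(es)\le J(u)\le\mathcal I(f;f')+\frac u2\,\mathbf E\|f-f'\|^2\le\frac e\gamma\,\mathrm{PB}_s(P).$$
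The claim follows because $e/\gamma<12$. □

## 5. Arbitrary Convex Constraints

We now determine which constraints share this property of the box. Let $\Theta\subset\mathbb R^N$ be an origin-symmetric convex body. The largest advantage of nonlinear estimation, over all dictionaries, is
$$\operatorname{gap}(\Theta)\stackrel{\text{def}}{=}\sup_{\Phi\ne0}\frac{R^{\rm lin}(\Phi\Theta)}{R^*(\Phi\Theta)}.$$
Rescaling $\Phi$ accounts for all noise levels.

For a symmetric convex body $\mathcal K\subset\mathbb R^k$, let $\mathcal E(\mathcal K)$ be the ellipsoid of least volume containing it. The *outer volume ratio* of $\mathcal K$ is $(\operatorname{vol}\mathcal E(\mathcal K)/\operatorname{vol}\mathcal K)^{1/k}$. Let $v(\Theta)$ be the supremum of this ratio over the images of $\Theta$ under surjective linear maps.

We use two classical theorems on a symmetric convex body $\mathcal K\subset\mathbb R^n$.

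- If $\mathcal E(\mathcal K)$ is the ball of radius $\sqrt n$, then some probability distribution on $\mathcal K$ has $\mathbf Eff^\intercal=I$ (John, 1948).
- For each $p\in(0,2)$, there is a constant $c_p$, depending only on $p$, with the following property (Pisier, 1989, Chapter 7). There is a centered ellipsoid $\mathcal M$ such that, for every $t\ge1$, at most $\exp(c_pn/t^p)$ translates of $t\mathcal M$ cover $\mathcal K$, and at most that many translates of $t\mathcal K$ cover $\mathcal M$.

**Theorem 9.** *For each $\beta\in(0,1)$, there is $\kappa_\beta>0$ such that every symmetric convex body $\Theta$, in any dimension, satisfies*
$$\kappa_\beta\,v(\Theta)^\beta\le\operatorname{gap}(\Theta)\le60\,v(\Theta)^2 .$$

*Proof.* We begin with the upper bound. Write $v=v(\Theta)$ and $\mathcal K=\Phi\Theta$. Apply Lemma 3 with $\mathcal S=\operatorname{conv}\{ff^\intercal:f\in\mathcal K\}$. The estimator $H_1$ shows that $R^{\rm lin}(\mathcal K)\le2\rho_1$.

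Let $\alpha_k$ be the $k$th elementary symmetric function of the eigenvalues of $\Sigma_1$, and choose $k\ge1$ maximizing $(2e)^k\alpha_k$. Since $\sum_{j\ge1}2^{-j}=1$,
$$1+(2e)^k\alpha_k\ge1+\sum_{j\ge1}e^j\alpha_j=\det(I+e\Sigma_1).\tag{11}$$
Write $\Sigma_1=\mathbf Eff^\intercal$ for a distribution on $\mathcal K$. By the Cauchy–Binet formula, the Gram determinant of $k$ independent draws has mean $k!\,\alpha_k$. Hence some $k$ points of $\mathcal K$ span a parallelepiped of volume $V\ge\sqrt{k!\,\alpha_k}>0$.

Let $\Pi$ be the orthogonal projection onto their span. The ellipsoid $\mathcal E(\Pi\mathcal K)$ contains these points. By Hadamard's inequality, its volume is at least $\omega_kV$, where $\omega_k=\pi^{k/2}/\Gamma(k/2+1)$. Log-convexity of $\Gamma$ gives $\omega_k^2\,k!\ge\pi^k$, so
$$\operatorname{vol}(\Pi\mathcal K)^2\ge(\pi/v^2)^k\,\alpha_k .$$

Draw a uniform point of $\Pi\mathcal K$, and let $f$ be the point of least norm in $\mathcal K$ that projects to it. Take $s=4e^2v^2$. Projecting the observation cannot increase information, so the entropy power inequality in dimension $k$ gives
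$$e^{2J(s)}\ge\Big(1+\frac{s\operatorname{vol}(\Pi\mathcal K)^{2/k}}{2\pi e}\Big)^k\ge1+(2e)^k\alpha_k .$$
By (11) and Lemma 3(c), $J(s)\ge G(1)+\rho_1/2$. Lemma 4 gives $J(1)\le G(1)$, and then $R^*(\mathcal K)\ge\rho_1/s$. Thus $R^{\rm lin}(\mathcal K)\le8e^2v^2R^*(\mathcal K)$, and $8e^2<60$.

For the lower bound, we first recall that a set covered by $q$ balls of radius $r$ has
$$R^*\le18r^2+40\ln q.\tag{12}$$
To see this, let $\hat f$ be the center nearest to $f+\xi$, and let $f'$ be a center within $r$ of $f$. Let $\zeta$ be the maximum of 0 and the components of $\xi$ along the unit vectors from $f'$ to the other centers. The definition of $\hat f$ gives $\|\hat f-f'\|\le2(r+\zeta)$, so $\|\hat f-f\|\le3r+2\zeta$. If $q=1$, then $\zeta=0$. Otherwise, the Gaussian tail bound gives $\mathbf E\zeta^2\le2\ln q+2\le5\ln q$. This proves (12).

Let $\mathcal K\subset\mathbb R^n$ be a linear image of $\Theta$ with outer volume ratio $w$. After a further linear map, $\mathcal E(\mathcal K)$ is the ball of radius $\sqrt n$. For any orthogonal projection $\Pi$ of rank $k$, averaging over John's distribution gives
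$$R^{\rm lin}(\Pi\mathcal K)\ge\min_H\big(\|I_k-H\|^2+\|H\|^2\big)=k/2.\tag{13}$$

Take Pisier's ellipsoid $\mathcal M$ for $p=2\beta/(2-\beta)$, with semi-axes $\sqrt n\,a_1\le\dots\le\sqrt n\,a_n$. Since $\operatorname{vol}\mathcal M\le e^{c_pn}\operatorname{vol}\mathcal K$, we have $\prod_ka_k\le(e^{c_p}/w)^n$. Since $\prod_k(k/n)\ge e^{-n}$, some $k$ satisfies
$$a_k^\beta\le\frac{c\,k}{n\,w^\beta},\qquad c=e^{1+\beta c_p}.$$
If $w^\beta<c$, then $\operatorname{gap}(\Theta)\ge1\ge w^\beta/c$. Otherwise $a_k\le1$, and we may take $t=a_k^{-\beta/p}\ge1$. Let $\Pi$ project onto the $k$ shortest axes of $\mathcal M$. Then $\Pi\mathcal K$ is covered by at most $\exp(c_pna_k^\beta)$ balls of squared radius $t^2na_k^2=na_k^\beta$. By (12),
$$R^*(\Pi\mathcal K)\le(18+40c_p)\,c\,k/w^\beta .$$
Comparing with (13) and taking the supremum over $\mathcal K$ completes the proof. □

Thus linear estimation is optimal up to a constant on a family of constraints, for all dictionaries, exactly when $v$ is bounded on that family.

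This condition is well known in Banach space theory. By the Santaló inequality and its converse (Bourgain & Milman, 1987), it says that the sections of the polar body have bounded volume ratio. That is the weak cotype 2 property of the dual norm (Milman & Pisier, 1986), under which related deterministic comparisons of widths and volumes were obtained by Pajor & Tomczak-Jaegermann (1989). It holds whenever the dual norm has bounded cotype 2 constant (Bourgain & Milman, 1987), as the trace norm does (Tomczak-Jaegermann, 1974). Hence a spectral norm constraint on a coefficient matrix also has bounded gap. For the $\ell_p$ ball with $1\le p<2$, the ratio $v$ is at least of order $N^{1/p-1/2}$, and the gap grows polynomially.

## 6. Comparison with Constrained Least Squares

We return to the two estimators in the question of Giguère et al. (2013). Both minimize $\|z-\Phi\theta\|^2$, which differs from the empirical quadratic risk with fixed inputs by a constant. The *ball estimator* imposes $\|\theta\|_2\le r$, and the *box estimator* imposes $\|\theta\|_\infty\le1$.

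Take $z=f+\xi$ in $\mathbb R^{n+1}$, with basis $e_0,\dots,e_n$ and standard Gaussian noise $\xi=(\xi_0,\xi')$. Below, $o(1)$ denotes a term that tends to zero in probability as $n\to\infty$.

The full set of constraints can help. Let $\Phi$ consist of $n^2$ copies of $n^{-3/2}e_0$ and of the vectors $n^{-1/2}e_j$ for $j\ge1$. The box estimator clips each coordinate and has risk at most 5. Since $\Phi\Phi^\intercal=I/n$, the ball estimator is a multiple of $z$. Its squared error at $f=\sqrt n\,e_0$ is therefore at least $n\|\xi'\|^2/\|z\|^2=(\frac12+o(1))n$. In general, however, neither estimator is close to optimal.

**Theorem 10.** *Let $T=n^{1/4}$, and let $\Phi$ have the $2n$ columns $\frac T{2n}e_0\pm\frac1{2\sqrt n}e_j$ for $1\le j\le n$. Then $B(\Phi,1)\le2$. At $f=\Phi\mathbf 1=Te_0$, with probability tending to one, the box estimator has squared error at least $\sqrt n/256$, and the ball estimator has squared error at least $n^{1/4}/2$ for every $r$.*

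*Proof.* The pair $\Lambda=I/(2n)$, $H=e_0e_0^\intercal$ is feasible and has value 2.

Let $u=\Phi\theta$ with $\theta$ in the box, and put $d_j=|\theta_{j,+}-\theta_{j,-}|/2\le1$. Then $|u_j|=d_j/\sqrt n$ and $(\theta_{j,+}+\theta_{j,-})/2\le1-d_j$. Therefore
$$\sum_{j\ge1}u_j^2\le\frac1n\sum_jd_j\le\frac{T-u_0}T.\tag{14}$$
The box estimator $\hat f$ maximizes $\Delta(u)=2\xi^\intercal(u-f)-\|u-f\|^2$. The admissible point $u=(0,\operatorname{sign}(\xi')/\sqrt n)$ has
$$\Delta(u)=\frac{2\|\xi'\|_1}{\sqrt n}-2T\xi_0-T^2-1=\big(2\sqrt{2/\pi}-1+o(1)\big)\sqrt n .$$
With $\delta=T-\hat f_0$, inequality (14) gives $\Delta(\hat f)\le\xi_0^2+2\|\xi'\|\sqrt{\delta/T}$. Since $2\sqrt{2/\pi}-1>\frac12$, we have $\delta\ge T/16$ with probability tending to one. This proves the claim for the box estimator.

We have $\Phi\Phi^\intercal=\frac1{2n}\operatorname{diag}(T^2,1,\dots,1)$. For any radius, the ball estimator thus has the form
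$$\hat f_0=\frac{T^2z_0}{T^2+\lambda},\qquad\hat f_j=\frac{\xi_j}{1+\lambda}\quad(j\ge1),$$
for some $\lambda\in[0,\infty]$. If $\lambda\le n^{3/8}$, the last $n$ coordinates contribute at least $(1-o(1))n^{1/4}$ to the squared error. If $\lambda>n^{3/8}$, then
$$|\hat f_0-T|\ge\frac{T\lambda}{T^2+\lambda}-|\xi_0|\ge(1-o(1))\,n^{1/8}.$$
Both bounds are uniform in $\lambda$. □

## 7. Conclusion

For the worst-case quadratic risk, the constraints of a quasi-uniform posterior can be replaced by one weighted average of them. With the weights and the filter given by (3), this costs a factor of at most 11 under Gaussian noise, for every dictionary and against every estimator. Least squares with either the unweighted constraint or the full box can lose a polynomial factor. Among symmetric convex constraints, the outer volume ratio of the linear images decides when a constant-factor guarantee is possible.

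Our lower bounds concern the quadratic risk rather than the prediction risk, and they assume a dictionary fixed in advance. The constant $2/(\pi e)$ is sharp, but the constant 11 has not been optimized. It remains open whether the ratio $R^{\rm lin}/R^*$ over a box can exceed its value for orthogonal dictionaries.
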